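\documentclass[final]{siamltex}

\usepackage{amsfonts,amsmath,amssymb}
\usepackage{cite}

\newcommand{\Rey}{\mathrm{Re}}
\newcommand{\Pra}{\mathrm{Pr}}
\newcommand{\Gra}{\mathrm{Gr}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bphi}{\boldsymbol{\varphi}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}

\title{A scaling law for oscillating bottoms in the shape optimization of the Boussinesq system at small Grashof number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of Ceretani, Hu, Mu, and Rautenberg in which the bottom of a planar container is designed to minimize the temperature variance of a Boussinesq fluid. Oscillations of the bottom are restrained by a slope bound $L$ and by an $H^1$ penalty of weight $\lambda_1$, and we ask how much these restraints cost when $\delta=\sqrt{\lambda_1}+1/L$ is small. For containers of bounded depth, small Grashof number, and small body force, we prove that the optimal cost exceeds the unregularized infimum by at most $C\delta^{1/2}\log(1/\delta)$. This rests on an almost Lipschitz estimate for the state in the Hausdorff distance, whose constant does not depend on the slope. We then show that the exponent is optimal. For an open class of thermal data, with no body force, small Grashof number, and a large volume penalty, the excess is exactly of order $\delta^{1/2}$, every optimal bottom crosses a fixed horizontal strip on the order of $\delta^{-1/2}$ times, and the flow between the resulting fins tends to zero. Finally, we give examples in this class, one of them without heat sources.
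\end{abstract}

\begin{keywords}
Shape optimization, Boussinesq equations, oscillating boundaries, scaling law, domain perturbation.
\end{keywords}

\begin{AMS}
49Q10, 49J45, 76D05, 35B20.
\end{AMS}

\section{Introduction}
In this work we study how much is lost, in the design of a container for a heat-conducting fluid, by requiring that its bottom does not oscillate too fast. The setting is that of Ceretani, Hu, Mu, and Rautenberg \cite{CHMR}. A two dimensional container has a fixed lid and fixed side walls, and its bottom is the graph of a function $\gamma$. The fluid obeys the stationary Boussinesq equations, and $\gamma$ is chosen to minimize the variance of the temperature, with a penalty on changes of volume. To keep the shape manufacturable, one imposes $|\gamma'|\le L$ and adds $\frac{\lambda_1}{2}\|\gamma'\|_{L^2}^2$ to the cost.

These two restrictions are motivated in \cite{CHMR} by the remark, made without proof, that rapid oscillations of the bottom would otherwise improve mixing. The remark suggests a question that does not seem to have been considered: \emph{how much can still be gained by removing the restrictions, and how many oscillations does an optimal bottom have?}

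Let $j(\lambda_1,L)$ be the optimal cost, and let $j_0$ be the infimum with $\lambda_1=0$ and no bound on the slope. In \cite{CHMR} the slope bound also limits the depth of the container. Since we let $L$ grow, we keep a depth bound as a separate constraint. Both restrictions turn out to act through the single parameter
\[
\delta=\sqrt{\lambda_1}+1/L .
\]
When the Grashof number and the body force are small, we obtain the following results.

(i) The velocity and the temperature, as elements of $L^2$, depend on the bottom with modulus of continuity $d\log^2(1/d)$ in the Hausdorff distance $d$, uniformly over all slopes (Theorem \ref{Thm:Stab}).

(ii) For all wall temperatures in $H^2$ and all heat sources in $L^2$, with the smallness threshold depending on them, $j(\lambda_1,L)-j_0\le C\delta^{1/2}\log(1/\delta)$ for $\delta\le1/2$ (Theorem \ref{Thm:Upper}).

(iii) For a nonempty open class of thermal data, with no body force and a large volume penalty,
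\[
c\,\delta^{1/2}\le j(\lambda_1,L)-j_0\le C\delta^{1/2}\qquad\text{for }\delta\le1,
\]
and the number of oscillations of every optimal bottom across a fixed strip grows like $\delta^{-1/2}$ (Theorem \ref{Thm:Sharp}).

In particular, the excess in (iii) is of order $\lambda_1^{1/4}$ if $L\ge\lambda_1^{-1/2}$, and of order $L^{-1/2}$ otherwise. The exponent comes from a simple balance. A bottom with $n$ thin fins holds the fluid between them close to the wall temperature while taking up little volume. The fins cost $n\delta$, and the gaps between their tips cost $1/n$. Thus in (iii) the oscillations do not help by stirring the fluid: they bring it to rest in the whole region that the bottom can reach. We do not know whether the logarithm in (ii) is needed, and we make no claim that the data of the numerical tests in \cite{CHMR} belong to the class in (iii).

Existence of optimal shapes under a uniform cone condition goes back to Chenais \cite{Ch}. In the plane, \v{S}ver\'ak \cite{Sv} proved that the Dirichlet problem is continuous under Hausdorff convergence when the complements have a bounded number of components; see also the monograph \cite{BB}. The quantitative results closest to (i) are the following. Savar\'e and Schimperna \cite{SS} obtain sharp rates in the Hausdorff distance for second order equations, with constants that depend on a cone condition. Burenkov and Lamberti \cite{BL} obtain Lipschitz estimates for eigenvalues without a cone condition, but in the uniform distance between the boundary graphs. Neither type of estimate suffices here, since a finned bottom has slope $1/\delta$ and may be at uniform distance of order one from the bottom that it replaces. The method of Davies \cite{Da}, based on Hardy's inequality, covers all simply connected planar domains, where it gives the rate $d^{1/2}$ for the eigenvalues of the Laplacian. Our proof of (i) starts from the variational difference quotients of Savar\'e \cite{Sa}, which here are available only in the vertical direction, and recovers the horizontal direction from the equation.

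Combs are known to be asymptotically optimal Dirichlet regions of prescribed length for the first eigenvalue, see Tilli and Zucco \cite{TZ}; the corresponding compliance problem is studied in \cite{BS}. The strategy of matching a construction with a lower bound valid for all competitors is that of Kohn and M\"uller \cite{KM}, and it was applied to elastic shape optimization in \cite{KW}. That an array of blades acts like a flat wall displaced in proportion to their spacing is classical in the theory of riblets \cite{LMP}. For the effect of small roughness on a Navier--Stokes shape functional we refer to \cite{YSMG}.

The paper is organized in the following way. Section \ref{Sec:State} contains the estimates for the state. In Section \ref{Sec:Opt} we state the optimization problem and prove the general upper bound. In Section \ref{Sec:Limit} we expand the state around the one produced by infinitely many fins. Section \ref{Sec:Osc} contains the two-sided law and the count of oscillations. Examples are given in Section \ref{Sec:Ex}, and open questions in Section \ref{Sec:Concl}.

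\section{The Boussinesq system}\label{Sec:State}
In this section we describe the model and prove estimates that do not involve the slope of the bottom. The main ones are the boundary estimate of Theorem \ref{Thm:Bdry} and the stability estimate of Theorem \ref{Thm:Stab}.

Fix $M>0$ and $\nu\in(0,1)$, and set $b=1-\nu$ and $D=(0,1)\times(-M,1)$. Let $\cG$ be the set of all Lipschitz functions $\gamma:[0,1]\to[-M,b]$, and let
\[
\Omega_\gamma=\{(x,y):0<x<1,\ \gamma(x)<y<1\}.
\]
The data are $\bg_1\in L^2(D;\mathbb R^2)$, $g_2\in L^2(D)$, and a function $T_d\in H^2(D)$ that vanishes on the top and lateral sides of $D$. With $\ee=(0,1)$, the system is
\begin{equation}\label{eq:Bous}
\begin{aligned}
\vv\cdot\nabla\vv-\frac1{\Rey}\Delta\vv+\nabla p-\frac{\Gra}{\Rey^2}T\ee=\bg_1,\qquad \nabla\cdot\vv&=0&&\text{in }\Omega_\gamma,\\
\vv\cdot\nabla T-\frac1{\Rey\Pra}\Delta T&=g_2&&\text{in }\Omega_\gamma,\\
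\vv=0,\qquad T&=T_d&&\text{on }\partial\Omega_\gamma,
\end{aligned}
\end{equation}
where $\Rey,\Pra>0$ and $\Gra\ge0$. After multiplying $\vv,g_2$ by $\Rey$ and $p,\bg_1$ by $\Rey^2$, we may and do assume $\Rey=1$. We put
\[
f=\Delta T_d+\Pra\,g_2,\qquad \varepsilon=\Gra+\|\bg_1\|.
\]

Let $V(\Omega_\gamma)$ be the space of divergence-free fields in $H^1_0(\Omega_\gamma;\mathbb R^2)$. Functions with zero boundary values are extended by zero. In particular, $T=T_d+\hat T$ with $\hat T\in H_0^1(\Omega_\gamma)$ is defined on all of $D$ and equals $T_d$ below the bottom. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and product of $L^2$, $\|\cdot\|_p$ for the norm of $L^p$, and $\|\cdot\|_{H^{-1}}$ for that of $H^{-1}(D)$. The positive constants $c,C$ may depend on $M,\nu,\Pra,T_d,g_2$ and, where the cost is involved, on the weight $\lambda_2$ introduced below. They never depend on $\gamma$, $L$, $\lambda_1$, or $\varepsilon$.

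Let $G_\gamma$ and $\bG_\gamma$ be the solution operators of the Dirichlet problems for the Poisson and Stokes equations, with values in $H_0^1(\Omega_\gamma)$ and $V(\Omega_\gamma)$. A weak solution of \eqref{eq:Bous} is a pair that satisfies
\begin{equation}\label{eq:weak}
\vv=\bG_\gamma\bN,\quad \hat T=G_\gamma N,\qquad
\bN=\bg_1+\Gra\,T\ee-\vv\cdot\nabla\vv,\quad N=f-\Pra\,\vv\cdot\nabla T.
\end{equation}
Since $\Omega_\gamma$ is a simply connected Lipschitz domain, $V(\Omega_\gamma)=\nabla^\perp H_0^2(\Omega_\gamma)$. Hence, up to a rotation of the force, the Poisson and Stokes problems are the cases $k=1$ and $k=2$ of
\begin{equation}\label{eq:lin}
\psi\in H_0^k(\Omega_\gamma),\qquad(\nabla^k\psi,\nabla^k\phi)=(F,\nabla^{k-1}\phi)\quad\forall\,\phi\in H_0^k(\Omega_\gamma).
\end{equation}
We denote vertical translations by $\tau_t\phi(x,y)=\phi(x,y+t)$.

\begin{lemma}\label{Lem:Vert}
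Let $\gamma\in\cG$ and $k\in\{1,2\}$. The solution of \eqref{eq:lin} satisfies
\begin{equation}\label{eq:vert}
\|\nabla^k(\tau_t\psi-\psi)\|_{L^2(\mathbb R^2)}\le C|t|^{1/2}\|F\|\quad\forall\,t\in\mathbb R,
\end{equation}
and $\|\nabla^{k-1}\psi\|_\infty\le C\|F\|_{3/2}$.
\end{lemma}

\begin{proof}
We have $\|\nabla^k\psi\|\le C\|F\|_{3/2}$, so only small $t>0$ need to be considered. We use two smooth functions $\chi(y)$. The first is nonpositive, equals $-1$ for $y\le b+3\nu/4$, and vanishes for $y\ge1$. The second is nonnegative, equals $1$ for $y\ge b+\nu/2$, and vanishes for $y\le b$. In both cases the diffeomorphism $(x,y)\mapsto(x,y+t\chi(y))$ maps the complement of $\Omega_\gamma$ into itself. Therefore $\psi^t(x,y)=\psi(x,y+t\chi(y))$ belongs to $H_0^k(\Omega_\gamma)$. The chain rule and Poincar\'e's inequality in $D$ give
\[
\|\nabla^k\psi^t\|^2\le(1+Ct)\|\nabla^k\psi\|^2,\qquad\|\nabla^{k-1}(\psi^t-\psi)\|\le Ct\|\nabla^k\psi\|.
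\]
By \eqref{eq:lin},
\[
\|\nabla^k(\psi^t-\psi)\|^2=\|\nabla^k\psi^t\|^2-\|\nabla^k\psi\|^2-2(F,\nabla^{k-1}(\psi^t-\psi))\le Ct\|F\|^2.
\]
For $t\le\nu/4$, the first choice of $\chi$ gives \eqref{eq:vert} on $\{y<b+\nu/2\}$, and the second gives it on the rest of the plane.

If $F\in L^{3/2}$, we estimate the last product by means of $\|\phi\|_3\le C\|\phi\|^{2/3}\|\nabla\phi\|^{1/3}$. For $U=\nabla^{k-1}\psi$ this yields $\|\nabla(\tau_tU-U)\|^2\le C|t|^{2/3}\|F\|_{3/2}^2$. Multiplying by $t^{-3/2}$, integrating over $(0,1)$, and using Plancherel's theorem, we get
\[
\int_{\mathbb R^2}(1+|\xi|^2)(1+|\xi_2|)^{1/2}|\mathcal FU(\xi)|^2\,d\xi\le C\|F\|_{3/2}^2 .
\]
The reciprocal of the weight is integrable, so $\|U\|_\infty\le C\|\mathcal FU\|_1\le C\|F\|_{3/2}$.
\end{proof}

The next result is a version of \cite[Theorem 2.1]{CHMR} that is uniform in the slope.

\begin{theorem}[Existence, uniqueness, and uniform bounds]\label{Thm:EU}
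There is $\varepsilon_0>0$ such that, if $\varepsilon\le\varepsilon_0$, then for every $\gamma\in\cG$ the system \eqref{eq:Bous} has a unique weak solution $(\vv_\gamma,T_\gamma)$. With $\bN_\gamma,N_\gamma$ as in \eqref{eq:weak},
\begin{equation}\label{eq:bounds}
\|\nabla\vv_\gamma\|+\|\vv_\gamma\|_\infty+\|\bN_\gamma\|\le C\varepsilon,\qquad
\|\nabla T_\gamma\|+\|T_\gamma\|_\infty+\|N_\gamma\|\le C.
\end{equation}
\end{theorem}

\begin{proof}
Suppose that $(\vv,\hat T)=s(\bG_\gamma\bN,G_\gamma N)$ with $s\in[0,1]$. Testing with $\vv$ and $\hat T$ gives $\|\nabla\vv\|\le C\varepsilon(1+\|\nabla\hat T\|)$ and $\|\nabla\hat T\|\le C(1+\|\nabla\vv\|)$. For small $\varepsilon$ the gradient bounds follow. The map $(\vv,\hat T)\mapsto(\bG_\gamma\bN,G_\gamma N)$ is compact, so the Leray--Schauder theorem provides a solution. Every solution has $\|\bN\|_{3/2}\le C\varepsilon$ and $\|N\|_{3/2}\le C$. Lemma \ref{Lem:Vert} then gives the $L^\infty$ bounds, and these give the $L^2$ bounds for $\bN$ and $N$.

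Consider two solutions, possibly in different containers, and let $\uu=\vv_1-\vv_2$ and $z=T_1-T_2$. Writing the convective terms in divergence form and using the $L^\infty$ bounds, we obtain
\begin{equation}\label{eq:diff}
\|\bN_1-\bN_2\|_{H^{-1}}\le C\varepsilon(\|\uu\|+\|z\|),\qquad
\|N_1-N_2\|_{H^{-1}}\le C\|\uu\|+C\varepsilon\|z\|.
\end{equation}
If the containers coincide, then $\|\uu\|\le C\varepsilon(\|\uu\|+\|z\|)$ and $\|z\|\le C\|\uu\|+C\varepsilon\|z\|$. For small $\varepsilon$ this forces $\uu=0$ and $z=0$.
\end{proof}

We measure the distance between two bottoms through the closed sets
\[
K_\gamma=\{(x,y)\in\mathbb R^2\setminus\Omega_\gamma: y\le b\},
\]
which are mapped into themselves by downward translations. Let $K_\gamma^r$ be the open $r$-neighborhood of $K_\gamma$, and let $d(\gamma_1,\gamma_2)$ be the Hausdorff distance between $K_{\gamma_1}$ and $K_{\gamma_2}$. Note that $d(\gamma_1,\gamma_2)\le\|\gamma_1-\gamma_2\|_\infty$. We shall use the inequality
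\begin{equation}\label{eq:Poinc}
\|\phi\|_{L^2(K_\gamma^r)}\le Cr\|\nabla\phi\|_{L^2(K_\gamma^{2r})}\qquad\forall\,\phi\in H_0^1(\Omega_\gamma).
\end{equation}
To prove it, cover $K_\gamma^r$ by the discs of radius $2r$ centered at the points of a maximal $r$-separated subset of $K_\gamma$. They have bounded overlap, and $\phi$ has zero trace on the downward radius of each, so Poincar\'e's inequality applies on each disc. Finally, we introduce the increasing function
\[
\omega(r)=r\log^2(\mathrm e+1/r),\qquad\omega(0)=0.
\]

\begin{theorem}[Boundary regularity]\label{Thm:Bdry}
Let $\gamma\in\cG$, $k\in\{1,2\}$, and $F\in L^2$. The solution of \eqref{eq:lin} satisfies
\[
\int_{K_\gamma^r}|\nabla^k\psi|^2\le C\omega(r)\|F\|^2\qquad\forall\,r>0.
\]
\end{theorem}

\begin{proof}
We may assume $\|F\|=1$ and $r\le\nu$. Let $\Omega^-=\Omega_\gamma\cap\{y<b\}$. Its horizontal sections increase with $y$, and each is a union of disjoint open intervals, which we call chords. Approximating $\psi$ by test functions, we see that for a.e.\ $y<b$ the function $\psi(\cdot,y)$ vanishes outside the chords and belongs to $H_0^k$ of each chord.

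Let $A$ be the set of points of $\Omega^-$ at distance less than $r$ from an endpoint of their chord. If $(x,y)\in K_\gamma^r$, then $y-r<b$ and $(x',y-r)\in K_\gamma$ for some $x'$ with $|x-x'|<r$. Hence $(x,y-r)\in K_\gamma\cup A$. In view of \eqref{eq:vert}, it suffices to prove that $\|Z\|_{L^2(A)}^2\le C\omega(r)$ for each component $Z$ of $\nabla^k\psi$.

Suppose first that $Z=\partial_yU$, where $U$ is a component of $\nabla^{k-1}\psi$. Let
\[
W=\frac{U-\tau_{-r}U}{r}=\frac1r\int_0^r\tau_{-s}Z\,ds .
\]
By \eqref{eq:vert}, $\|Z-W\|\le Cr^{1/2}$ and $\|\partial_xW\|\le Cr^{-1/2}$. Since the sections increase with $y$, $W$ vanishes at the endpoints of the chords for a.e.\ $y$. Thus $\|W\|_{L^2(A)}\le Cr\|\partial_xW\|$, and $\|Z\|_{L^2(A)}\le Cr^{1/2}$.

It remains to treat $Z=\partial_x^k\psi$. Fix $\varrho\in C_c^\infty(0,1)$ with integral one, and write $h_t=\int_0^1\varrho(s)\tau_{ts}h\,ds$ for $0<t\le\nu$. The derivatives of $\varrho$ have integral zero, so \eqref{eq:vert} gives
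\[
\|Z-Z_t\|\le Ct^{1/2},\qquad\|\partial_y^i\nabla^k\psi_t\|\le Ct^{1/2-i}\quad(i=1,2).
\]
In $\Omega_\gamma$ we have $-\Delta\psi=F$ if $k=1$, and $\Delta^2\psi=-\nabla\cdot F$ if $k=2$. A point of $\Omega^-$ stays in $\Omega_\gamma$ when it is moved upward by at most $\nu$. Hence $\psi_t$ and $F_t$ satisfy the same equation in all of $\Omega^-$. If $k=1$, we get
\begin{equation}\label{eq:k1}
\|\partial_xZ_t\|_{L^2(\Omega^-)}\le\|F_t\|+\|\partial_y^2\psi_t\|\le Ct^{-1/2}.
\end{equation}
If $k=2$, we get
\begin{equation}\label{eq:k2}
\partial_x^2Z_t=\partial_xP+B\quad\text{in }\Omega^-,\qquad\|P\|\le C,\quad\|B\|\le Ct^{-3/2},
\end{equation}
with $P=-(F_1)_t$ and $B=-\partial_y(F_2)_t-\partial_y^2(2\partial_x^2\psi+\partial_y^2\psi)_t$.

Let $\Pi$ be the operator that subtracts, on each chord, the $L^2$ projection onto the polynomials in $x$ of degree less than $k$. It is a contraction of $L^2(\Omega^-)$, and it does not change $k$th derivatives along the chords. Moreover $\Pi Z=Z$, because $\psi(\cdot,y)$ is in $H_0^k$ of each chord. Set $t_i=2^{-i}\nu$ and
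\[
Y_0=\Pi Z_{t_0},\qquad Y_i=\Pi(Z_{t_i}-Z_{t_{i-1}})\quad(i\ge1).
\]
We claim that, with derivatives taken along the chords,
\begin{equation}\label{eq:Y}
\|Y_i\|_{L^2(\Omega^-)}\le Ct_i^{1/2},\qquad\|\partial_xY_i\|_{L^2(\Omega^-)}\le Ct_i^{-1/2}.
\end{equation}
The first bound is clear, and for $k=1$ the second follows from \eqref{eq:k1}. For $k=2$ it follows from \eqref{eq:k2} and a one dimensional fact: if $Y$ is orthogonal to the affine functions on a bounded interval $Q$ and $Y''=P'+B$, then in $L^2(Q)$
\[
\|Y'\|\le C\left(t^{-1}\|Y\|+\|P\|+t\|B\|\right)\qquad\forall\,t>0,
\]
with an absolute constant. Indeed, on a subinterval of length $\ell$, two integrations give $Y=\tilde Y+q$ with $q$ affine and
\[
\|\tilde Y'\|\le\|P\|+\ell\|B\|,\qquad\|\tilde Y\|\le\ell\|\tilde Y'\|,\qquad\|q'\|\le C\ell^{-1}\|q\|.
\]
If $|Q|\le t$, we use this on $Q$, where orthogonality gives $\|q\|\le\|\tilde Y\|$. Otherwise we divide $Q$ into pieces of length between $t$ and $2t$, and use $\|q\|\le\|Y\|+\|\tilde Y\|$ on each. This proves \eqref{eq:Y}.

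On each chord $Q$ the function $Y_i$ has mean zero, so $\sup_Q|Y_i|^2\le2\|Y_i\|_{L^2(Q)}\|\partial_xY_i\|_{L^2(Q)}$. The part of $Q$ that lies in $A$ has length at most $2r$. Summing over the chords and integrating in $y$, we find
\[
\|Y_i\|^2_{L^2(A)}\le4r\|Y_i\|_{L^2(\Omega^-)}\|\partial_xY_i\|_{L^2(\Omega^-)}\le Cr .
\]
Let $n$ be the first index with $t_n\le r$. Since $Z=Y_0+\dots+Y_n+\Pi(Z-Z_{t_n})$, we conclude that $\|Z\|_{L^2(A)}\le C(n+2)r^{1/2}\le C\omega(r)^{1/2}$.
\end{proof}

\begin{theorem}[Stability in the Hausdorff distance]\label{Thm:Stab}
After decreasing $\varepsilon_0$ if necessary, the following holds for $\varepsilon\le\varepsilon_0$ and all $\gamma_1,\gamma_2\in\cG$:
\[
\|\vv_{\gamma_1}-\vv_{\gamma_2}\|+\|T_{\gamma_1}-T_{\gamma_2}\|\le C\omega(d(\gamma_1,\gamma_2)).
\]
\end{theorem}

\begin{proof}
Let $d=d(\gamma_1,\gamma_2)>0$. We first show that $G_{\gamma_1}-G_{\gamma_2}$ and $\bG_{\gamma_1}-\bG_{\gamma_2}$ have norm at most $C\omega(d)$ as operators in $L^2$. The bottom $\max(\gamma_1,\gamma_2)$ is within distance $d$ of both $\gamma_1$ and $\gamma_2$, so for this purpose we may assume $\gamma_1\le\gamma_2$.

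Let $\psi_1,\psi_2$ solve \eqref{eq:lin} in the two domains. Then $\psi_2$ is the orthogonal projection of $\psi_1$ onto $H_0^k(\Omega_{\gamma_2})$. Take a smooth $\chi$ that equals one on $K_{\gamma_1}^{2d}$, vanishes outside $K_{\gamma_1}^{4d}$, and satisfies $|\nabla^i\chi|\le Cd^{-i}$ for $i\le2$. Then $(1-\chi)\psi_1\in H_0^k(\Omega_{\gamma_2})$. By \eqref{eq:Poinc} and Theorem \ref{Thm:Bdry},
\[
\|\nabla^k(\psi_1-\psi_2)\|^2\le\|\nabla^k(\chi\psi_1)\|^2\le C\int_{K_{\gamma_1}^{16d}}|\nabla^k\psi_1|^2\le C\omega(d)\|F\|^2.
\]
If $E$ is either of the two differences of operators, orthogonality gives the usual duality identity
\begin{equation}\label{eq:dual}
(EF,F')=(\nabla EF,\nabla EF').
\end{equation}
Hence $\|EF\|\le C\omega(d)\|F\|$.

For arbitrary $\gamma_1,\gamma_2$, write $\uu=\vv_{\gamma_1}-\vv_{\gamma_2}=(\bG_{\gamma_1}-\bG_{\gamma_2})\bN_{\gamma_2}+\bG_{\gamma_1}(\bN_{\gamma_1}-\bN_{\gamma_2})$, and similarly for $z=T_{\gamma_1}-T_{\gamma_2}$. By \eqref{eq:bounds} and \eqref{eq:diff},
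\[
\|\uu\|\le C\omega(d)+C\varepsilon(\|\uu\|+\|z\|),\qquad\|z\|\le C\omega(d)+C\|\uu\|+C\varepsilon\|z\|.
\]
The assertion follows for small $\varepsilon$.
\end{proof}

\section{The shape optimization problem}\label{Sec:Opt}
We now show that any bottom can be replaced, at a small cost, by one with a controlled number of fins. Throughout this section $\varepsilon\le\varepsilon_0$, and $\lambda_2\ge0$ is fixed.

\begin{definition}[Admissible bottoms]
For $0<L<\infty$, let $\cA_L$ be the set of $\gamma\in\cG$ with $\gamma(0)=\gamma(1)=0$ and $|\gamma'|\le L$ a.e. We write $\cA=\bigcup_L\cA_L$.
\end{definition}

The set $\Omega_\sigma$ makes sense for every measurable $\sigma:[0,1]\to[-M,b]$. For $h\in L^2(D)$, let $I(h,\sigma)$ be the mean of $h$ over $\Omega_\sigma$, and let
\[
J_0(h,\sigma)=\int_{\Omega_\sigma}|h-I(h,\sigma)|^2+\frac{\lambda_2}2\Big(\int_0^1\sigma\,dx\Big)^2.
\]
The mean is the constant that minimizes the first integral. Consequently, for $h_1,h_2$ in a bounded subset of $L^\infty(D)$,
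\begin{equation}\label{eq:LipJ}
|J_0(h_1,\sigma_1)-J_0(h_2,\sigma_2)|\le C\left(\|h_1-h_2\|_1+\|\sigma_1-\sigma_2\|_1\right).
\end{equation}
For $\lambda_1\ge0$, the cost of \cite{CHMR} and the two values to be compared are
\[
J(\gamma)=J_0(T_\gamma,\gamma)+\frac{\lambda_1}2\|\gamma'\|^2,\qquad
j(\lambda_1,L)=\min_{\gamma\in\cA_L}J(\gamma),\qquad j_0=\inf_{\gamma\in\cA}J_0(T_\gamma,\gamma).
\]
The minimum is attained: $\cA_L$ is compact in $C[0,1]$, and $J$ is lower semicontinuous by Theorem \ref{Thm:Stab} and \eqref{eq:LipJ}. We keep the notation $\delta=\sqrt{\lambda_1}+1/L$, and we set $\rho(x)=\min(x,1-x)$.

An oscillating bottom acts on the state through its upper envelope, and on the region of integration through the distribution of its values. The next lemma approximates an envelope $g$ and a floor $\sigma$ at the same time.

\begin{lemma}\label{Lem:Comb}
Let $h\in H^1(D)\cap L^\infty(D)$ and $g\in\cG$, and let $\sigma$ be measurable with $-M\le\sigma\le g$. For every integer $n\ge1$ and every $\Lambda\ge n$ there is $\gamma\in\cA_\Lambda$ such that
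\[
d(\gamma,g)\le\frac Cn,\qquad\|\gamma'\|^2\le Cn\Lambda,\qquad J_0(h,\gamma)\le J_0(h,\sigma)+C\Big(\frac1n+\frac n\Lambda\Big).
\]
Here $C$ depends on $h$ only through a bound for $\|\nabla h\|+\|h\|_\infty$.
\end{lemma}

\begin{proof}
Let $m=I(h,\sigma)$ and $\Phi(x,s)=\int_s^1(h(x,y)-m)^2dy$. Divide $[0,1]$ into $n$ equal intervals $Q_i$ with midpoints $x_i$. Let $\bar g_i$ be the maximum of $g$ on $\overline{Q_i}$, and let $\Phi_i(s)$ be the mean of $\Phi(\cdot,s)$ over $Q_i$. For a.e.\ $x\in Q_i$ and all $s$,
\[
|\Phi(x,s)-\Phi_i(s)|\le e_i:=\int_{Q_i\times(-M,1)}|\partial_x(h-m)^2|,\qquad\sum_ie_i\le C.
\]
The mean of $(\sigma,\Phi_i(\sigma))$ over $Q_i$ lies in the convex hull of the compact planar set $\{(s,\Phi_i(s)):-M\le s\le\bar g_i\}$. By Carath\'eodory's theorem there is a step function $\sigma_1$, with at most three steps in $Q_i$ and values in $[-M,\bar g_i]$ there, for which $(\sigma_1,\Phi_i(\sigma_1))$ has the same mean. Hence $\int\sigma_1=\int\sigma$ and
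\[
J_0(h,\sigma_1)\le J_0(h,\sigma)+\frac2n\sum_ie_i\le J_0(h,\sigma)+\frac Cn.
\]
We insert the fins by redefining $\sigma_1(x_i)=\bar g_i$, and we set
\[
\sigma_2(x)=\sup_{x'\in[0,1]}\left(\sigma_1(x')-\Lambda|x-x'|\right),\qquad\gamma=\max\left(-\Lambda\rho,\min(\sigma_2,\Lambda\rho)\right).
\]
Then $\gamma\in\cA_\Lambda$. Let $\ell=(M+1)/\Lambda$. Only points with $|x-x'|\le\ell$ matter in the supremum, and $\gamma=\sigma_2$ where $\rho\ge\ell$. Thus $\gamma=\sigma_1$ outside the $\ell$-neighborhood of at most $4n+1$ points. This gives $\|\gamma'\|^2\le Cn\Lambda$ and $\|\gamma-\sigma_1\|_1\le Cn/\Lambda$, and the bound for $J_0$ follows from \eqref{eq:LipJ}.

It remains to estimate the distance. A point $(x,y)$ with $y\le b$ and $\rho(x)\le\ell+1/n$ is within $\ell+1/n$ of both $K_\gamma$ and $K_g$, since both sets contain $\{x\notin(0,1),\ y\le b\}$. Otherwise $x$ belongs to an interval $Q_i$ on which $\gamma=\sigma_2$. If $y\le g(x)$, then $y\le\bar g_i\le\gamma(x_i)$. If $y\le\gamma(x)$, then $y\le g(x')$ for some $x'$ with $|x-x'|\le\ell+1/n$. Therefore $d(\gamma,g)\le\ell+1/n\le C/n$.
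\end{proof}

\begin{theorem}[The cost of the regularization]\label{Thm:Upper}
Let the data be as in Section \ref{Sec:State}, with $\varepsilon\le\varepsilon_0$. If $\delta\le1/2$, then
\[
0\le j(\lambda_1,L)-j_0\le C\delta^{1/2}\log(1/\delta).
\]
\end{theorem}

\begin{proof}
The first inequality is clear. Since $j(\lambda_1,L)\le J(0)\le C$, we may assume that $\delta$ is so small that $n=\lceil\delta^{-1/2}\log(1/\delta)\rceil\le1/\delta$. Given $g\in\cA$, apply Lemma \ref{Lem:Comb} with $\sigma=g$, $h=T_g$, and $\Lambda=1/\delta\le L$. By \eqref{eq:bounds}, the constant does not depend on $g$. Using $\lambda_1\le\delta^2$, \eqref{eq:LipJ}, and Theorem \ref{Thm:Stab}, we obtain $\gamma\in\cA_L$ with
\[
J(\gamma)\le J_0(T_g,\gamma)+C\omega(1/n)+Cn\delta\le J_0(T_g,g)+C\left(\omega(1/n)+n\delta\right).
\]
The last term is at most $C\delta^{1/2}\log(1/\delta)$. We conclude by taking the infimum over $g$.
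\end{proof}

\section{The limit state and its perturbations}\label{Sec:Limit}
This section compares the state in an arbitrary container with the state $(\vv_b,T_b)$ of the constant bottom $\gamma\equiv b$. By Theorem \ref{Thm:Stab}, the latter is the limit produced by dense fins of maximal height. From now on we assume
\begin{equation}\label{eq:standing}
\bg_1=0,\qquad T_d\in W^{2,4}(D),\qquad f\in L^\infty(D),
\end{equation}
so that $\varepsilon=\Gra$ and $T_d\in C^1(\overline D)$. Let
\[
R=\Omega_b=(0,1)\times(b,1),\qquad R_-=(0,1)\times(-M,b),\qquad\Sigma=(0,1)\times\{b\}.
\]
In $R_-$ we have $\vv_b=0$ and $T_b=T_d$.

We need three regularity results in the rectangle $R$. Odd reflection gives $\|G_bF\|_{W^{2,p}(R)}\le C\|F\|_{L^p(R)}$ for $p=2,4$. By \cite{KO}, $\|\bG_b\bF\|_{H^2(R)}\le C\|\bF\|_{L^2(R)}$. By \cite{BR}, in a polygon whose angles are smaller than $126^\circ$, every $\psi\in H_0^2$ with $\Delta^2\psi\in L^2$ satisfies $\|\psi\|_{H^4}\le C\|\Delta^2\psi\|$. Applied to the stream function, this shows that $\ww=\bG_b\bF$ and its mean-free pressure $q$ satisfy
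\begin{equation}\label{eq:H3}
\|\ww\|_{H^3(R)}+\|q\|_{H^2(R)}\le C\|\bF\|_{H^1(R)}.
\end{equation}

For $\gamma\in\cG$ let $E_\gamma=G_\gamma-G_b$ and $\bE_\gamma=\bG_\gamma-\bG_b$. Both satisfy \eqref{eq:dual}, and $E_\gamma$ preserves positivity by the maximum principle. As is customary for scalar problems \cite{BB}, we measure the size of the perturbation by the difference of the torsion functions:
\[
\cD(\gamma)=\int_DE_\gamma1=\|\nabla E_\gamma1\|^2.
\]
Let $\mu$ be the trace on $\Sigma$, taken from above, of $\partial_yG_b1$. Separation of variables gives
\[
\mu(x)=\sum_{k\text{ odd}}\frac{4\tanh(k\pi\nu/2)}{\pi^2k^2}\sin(k\pi x).
\]
Replacing the hyperbolic tangent by one changes the sum by $O(\rho)$, and $\sum_{k\text{ odd}}k^{-2}\sin k\theta=\frac12\int_0^\theta\log\cot(s/2)\,ds$. Since $\mu>0$ on $\Sigma$ by Hopf's lemma, we get
\begin{equation}\label{eq:mu}
c\,\rho\log(\mathrm e/\rho)\le\mu\le C.
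\end{equation}
By Green's formula in $R$, $(\nabla E_\gamma1,\nabla\phi)=\int_\Sigma\mu\phi+\int_{R_-}\phi$ for $\phi\in H_0^1(\Omega_\gamma)$. Therefore
\begin{equation}\label{eq:Dsup}
\cD(\gamma)^{1/2}=\sup\Big\{\int_\Sigma\mu|\phi|+\int_{R_-}|\phi|:\ \phi\in H_0^1(\Omega_\gamma),\ \|\nabla\phi\|\le1\Big\}.
\end{equation}

\begin{lemma}\label{Lem:Geom}
Every $\gamma\in\cG$ satisfies $\cD(\gamma)\le Cd(\gamma,b)$. Moreover, let $x_0,\beta>0$. If $\gamma\le b-\beta$ on finitely many disjoint open intervals $Q_i\subset(x_0,1-x_0)$, then $\cD(\gamma)\ge c\sum_i|Q_i|^2$, where $c$ also depends on $x_0$ and $\beta$.
\end{lemma}

\begin{proof}
Let $d=d(\gamma,b)>0$, and let $\phi$ be as in \eqref{eq:Dsup}. Since $R_-\subset K_\gamma^{2d}$, \eqref{eq:Poinc} gives $\|\phi\|_{L^2(R_-)}\le Cd$. Hence $\int_\Sigma\phi^2\le2\|\phi\|_{L^2(R_-)}\|\partial_y\phi\|\le Cd$, and the first assertion follows.

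For the second, fix a nonnegative test function $\phi_0$ supported in $\{0<x<1,\ |y|<\min(\beta,\nu)\}$ with $\int\phi_0(x,0)\,dx>0$. Write $Q_i=(p_i,p_i+\ell_i)$ and
\[
\phi(x,y)=\sum_i\ell_i\,\phi_0\Big(\frac{x-p_i}{\ell_i},\frac{y-b}{\ell_i}\Big).
\]
Then $\phi\in H_0^1(\Omega_\gamma)$, $\|\nabla\phi\|^2=C\sum\ell_i^2$, and $\int_\Sigma\mu\phi\ge c\sum\ell_i^2$. We conclude by \eqref{eq:Dsup}.
\end{proof}

Although the Stokes system has no maximum principle, $\cD(\gamma)$ also controls $\bE_\gamma$. Let $\|\bF\|_X=\|\bF\|_{H^1(R)}+\|\bF\|_{L^\infty(R_-)}$.

\begin{lemma}\label{Lem:Dom}
For every $\gamma\in\cG$,
\[
\|\nabla E_\gamma F\|\le\cD(\gamma)^{1/2}\|F\|_\infty,\qquad\|\nabla\bE_\gamma\bF\|\le C\cD(\gamma)^{1/2}\|\bF\|_X.
\]
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:dual} and $|E_\gamma F|\le\|F\|_\infty E_\gamma1$. For the second, let $\|\bF\|_X=1$, and let $\ww,q$ be as in \eqref{eq:H3}. For $\bphi\in V(\Omega_\gamma)$, integration by parts in $R$ gives
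\[
(\nabla\bE_\gamma\bF,\nabla\bphi)=\int_{R_-}\bF\cdot\bphi+\int_\Sigma(\partial_y\ww-q\ee)\cdot\bphi .
\]
The field $\ww$ belongs to $C^1(\overline R)$ and vanishes on $\partial R$, so $\nabla\ww=0$ at the corners. Let $q_0(x)$ be the affine function that agrees with $q$ at the endpoints of $\Sigma$. Functions bounded in $H^2(R)$ have modulus of continuity $Cr\log^{1/2}(\mathrm e+1/r)$, see \cite{BW}. By \eqref{eq:H3} and \eqref{eq:mu}, it follows that $|\partial_y\ww|+|q-q_0|\le C\mu$ on $\Sigma$. Also $|q_0'|\le C$, and $\int_\Sigma q_0\varphi_2=\int_{R_-}q_0'\varphi_1$ because $\bphi$ is divergence-free. Thus
\[
|(\nabla\bE_\gamma\bF,\nabla\bphi)|\le C\int_\Sigma\mu|\bphi|+C\int_{R_-}|\bphi|\le C\cD(\gamma)^{1/2}\|\nabla\bphi\|
\]
by \eqref{eq:Dsup}. We take $\bphi=\bE_\gamma\bF$.
\end{proof}

\begin{theorem}[Expansion around the limit state]\label{Thm:Exp}
Assume \eqref{eq:standing}. If $\Gra$ is sufficiently small, then for every $\gamma\in\cG$
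\begin{gather}
\|\nabla(\vv_\gamma-\vv_b)\|\le C\,\Gra\,\cD(\gamma)^{1/2},\qquad\|\nabla(T_\gamma-T_b)\|\le C\cD(\gamma)^{1/2},\label{eq:expH1}\\
\|T_\gamma-T_b-E_\gamma f\|_1\le C\,\Gra\,\cD(\gamma),\qquad\|T_\gamma-T_b\|_1\le C\cD(\gamma).\label{eq:expL1}
\end{gather}
\end{theorem}

\begin{proof}
By \eqref{eq:bounds} and the regularity results in $R$, we have $\|\vv_b\|_{H^2(R)}\le C\varepsilon$ and $\|T_b\|_{H^2(R)}\le C$. Then $N_b$ is bounded in $L^4(R)$, and so $\|T_b\|_{W^{2,4}(R)}\le C$. Consequently
\[
\|\bN_b\|_X+\|N_b-f\|_\infty\le C\varepsilon.
\]
Write $\cD=\cD(\gamma)$, $\uu=\vv_\gamma-\vv_b$, and $z=T_\gamma-T_b$. Then
\[
\uu=\bE_\gamma\bN_b+\bG_\gamma(\bN_\gamma-\bN_b),\qquad z=E_\gamma N_b+G_\gamma(N_\gamma-N_b).
\]
Lemma \ref{Lem:Dom} and \eqref{eq:diff} give
\[
\|\nabla\uu\|\le C\varepsilon(\cD^{1/2}+\|\uu\|+\|z\|),\qquad\|\nabla z\|\le C(\cD^{1/2}+\|\uu\|+\varepsilon\|z\|).
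\]
For small $\varepsilon$ this proves \eqref{eq:expH1}. Using \eqref{eq:diff} again,
\begin{equation}\label{eq:Nsmall}
\|\bN_\gamma-\bN_b\|_{H^{-1}}+\|N_\gamma-N_b\|_{H^{-1}}\le C\varepsilon\cD^{1/2}.
\end{equation}

We obtain \eqref{eq:expL1} by duality. Let $[\uu]=\sup\{(\uu,\bF):\|\bF\|_X\le1\}$. For $\|\bF\|_X\le1$ and $\ww=\bG_b\bF$, we have
\[
(\uu,\bF)=(\nabla\bE_\gamma\bN_b,\nabla\bE_\gamma\bF)+(\bN_\gamma-\bN_b,\bE_\gamma\bF)+(\bN_\gamma-\bN_b,\ww).
\]
The first two terms are at most $C\varepsilon\cD$, by Lemma \ref{Lem:Dom} and \eqref{eq:Nsmall}. The third equals
\[
\Gra\,(z\ee,\ww)-(\uu\cdot\nabla\uu,\ww)+\big(\uu,\ \vv_b\cdot\nabla\ww-(\nabla\vv_b)^{\mathsf T}\ww\big).
\]
By \eqref{eq:H3}, $\ww$ is bounded, and the field paired with $\uu$ in the last product has $X$-norm at most $C\varepsilon$. Hence $[\uu]\le C\varepsilon(\cD+\|z\|_1+[\uu])$, and for small $\varepsilon$
\[
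[\uu]\le C\varepsilon(\cD+\|z\|_1).
\]
Next let $\|F\|_\infty\le1$ and $S=G_bF$, so that $\|S\|_{W^{2,4}(R)}\le C$. We have
\[
(z-E_\gamma f,F)=(\nabla E_\gamma(N_b-f),\nabla E_\gamma F)+(N_\gamma-N_b,E_\gamma F)+(N_\gamma-N_b,S).
\]
Again the first two terms are at most $C\varepsilon\cD$. The third equals
\[
-\Pra\left((\uu\cdot\nabla z,S)+(\uu,S\nabla T_b)-(z,\vv_b\cdot\nabla S)\right),
\]
where $\|S\nabla T_b\|_X\le C$ and $\|\vv_b\cdot\nabla S\|_\infty\le C\varepsilon$. Altogether, $\|z-E_\gamma f\|_1\le C\varepsilon(\cD+\|z\|_1)$. Since $\|E_\gamma f\|_1\le\|f\|_\infty\cD$, both bounds in \eqref{eq:expL1} follow for small $\varepsilon$.
\end{proof}

\section{Oscillation properties}\label{Sec:Osc}
In this section we prove the two-sided law. The hypotheses involve only the conduction temperatures $\Theta_\gamma=T_d+G_\gamma f$, which solve a Poisson equation. By Lemma \ref{Lem:Vert} and \eqref{eq:bounds},
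\begin{equation}\label{eq:cond}
\|T_\gamma-\Theta_\gamma\|_\infty\le C\,\Gra\qquad\forall\,\gamma\in\cG.
\end{equation}
We fix $x_0=b/(12(1+M))$.

\begin{definition}[Data that favor fins]\label{Def:Fins}
Let $T_d\in W^{2,4}(D)$. We say that $(T_d,g_2)$ favors fins if there are $m\in\mathbb R$ and $a\in(0,b/2]$ such that:
\begin{itemize}
\item[\rm(H1)] $-1/a\le f\le-a$ a.e.\ in $D$;
\item[\rm(H2)] $T_d<m$ and $\partial_yT_d<0$ on $[x_0,1-x_0]\times\{b\}$;
\item[\rm(H3)] every $\gamma\in\cA$ with $|\int_0^1\gamma|\le a$ satisfies
\[
I(\Theta_\gamma,\gamma)\ge m+a,\qquad\int_D(m-\Theta_b)(\Theta_b-\Theta_\gamma)\ge0.
\]
\end{itemize}
\end{definition}

Condition (H1) says that fins warm the fluid, since it implies
\begin{equation}\label{eq:warm}
\Theta_b-\Theta_\gamma=-E_\gamma f\ge aE_\gamma1\ge0.
\end{equation}
Condition (H3) says that, on balance, they do so where the fluid is colder than the mean.

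The conditions are open with respect to $(T_d,f)\in W^{2,4}\times L^\infty$. Indeed, replace $(m,a)$ by $(m+a/2,a/4)$. By \eqref{eq:warm}, the integral in (H3) increases by at least $\frac{a^2}2\cD(\gamma)$, whereas a perturbation of $(T_d,f)$ of size $s\le1$ changes it by at most $Cs\cD(\gamma)$. The other inequalities hold with a margin.

By (H2), we can fix $\beta\in(0,b/8]$ such that
\begin{equation}\label{eq:strip}
T_d\le m\quad\text{and}\quad\partial_yT_d\le-c\qquad\text{on }[x_0,1-x_0]\times[b-3\beta,b].
\end{equation}
A \emph{crossing} of $\gamma$ is an open subinterval of $(x_0,1-x_0)$ on which $b-2\beta<\gamma<b-\beta$, and at whose endpoints $\gamma$ takes the two values $b-2\beta$ and $b-\beta$. Distinct crossings are disjoint. We denote their number by $\cN(\gamma)$.

\begin{theorem}[Scaling law and number of oscillations]\label{Thm:Sharp}
Let $\bg_1=0$, and assume that $(T_d,g_2)$ favors fins. There are $\varepsilon_1,\lambda_*>0$ such that, if $\Gra\le\varepsilon_1$, $\lambda_2\ge\lambda_*$, and $\delta\le1$, then
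\begin{equation}\label{eq:law}
c\,\delta^{1/2}\le j(\lambda_1,L)-j_0\le C\delta^{1/2}.
\end{equation}
In particular, no bottom in $\cA$ attains $j_0$. Moreover, every minimizer $\gamma$ of $J$ in $\cA_L$ satisfies
\begin{gather}
c\,\delta^{-1/2}\le\cN(\gamma)+1\le C\delta^{-1/2},\label{eq:count}\\
\|\nabla(T_\gamma-T_b)\|\le C\delta^{1/4},\qquad\|\nabla\vv_\gamma\|_{L^2(R_-)}\le C\,\Gra\,\delta^{1/4}.\label{eq:rest}
\end{gather}
\end{theorem}

\begin{proof}
Let $j_b$ be the infimum of $J_0(T_b,\sigma)$ over all measurable $\sigma:[0,1]\to[-M,b]$. We first prove \eqref{eq:law} with $j_b$ in place of $j_0$.

For the upper bound, apply Lemma \ref{Lem:Comb} with $h=T_b$, $g\equiv b$, an arbitrary $\sigma$, $\Lambda=1/\delta$, and $n=\lfloor\delta^{-1/2}\rfloor$. The resulting $\gamma\in\cA_L$ satisfies $\|T_\gamma-T_b\|_1\le C\cD(\gamma)\le C/n$, by \eqref{eq:expL1} and Lemma \ref{Lem:Geom}. Hence $J(\gamma)\le J_0(T_b,\sigma)+C(1/n+n\delta)$, and
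\begin{equation}\label{eq:up}
j(\lambda_1,L)\le j_b+C\delta^{1/2}.
\end{equation}

Now let $\gamma$ be a minimizer. We have $\frac{\lambda_2}2(\int\gamma)^2\le J(0)$, and $J(0)$ is bounded independently of $\lambda_2$. Thus $|\int\gamma|\le a$ if $\lambda_*$ is large. We choose $\varepsilon_1$ so small that Theorem \ref{Thm:Exp} applies and the right-hand side of \eqref{eq:cond} is at most $a/4$. Then (H3) shows that $\bar m=I(T_\gamma,\gamma)$ satisfies
\[
\bar m\ge m+\frac{3a}4,\qquad\bar m-T_b\ge m-\Theta_b+\frac a2 .
\]

We first estimate the loss due to the gaps between the fins. The function $T_\gamma-T_b$ vanishes outside $\Omega_\gamma$. By \eqref{eq:expL1}, (H3), and \eqref{eq:warm},
\begin{align*}
\int_{\Omega_\gamma}(T_\gamma-\bar m)^2-\int_{\Omega_\gamma}(T_b-\bar m)^2&\ge2\int_D(T_b-\bar m)(T_\gamma-T_b)\\
&\ge2\int_D(\bar m-T_b)(\Theta_b-\Theta_\gamma)-C\,\Gra\,\cD(\gamma)\\
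&\ge(a^2-C\,\Gra)\cD(\gamma).
\end{align*}
Decreasing $\varepsilon_1$, we may assume that the last expression is at least $\frac{a^2}2\cD(\gamma)$.

We next estimate the loss due to the thickness of the fins. Let
\[
A=\{x\in(x_0,1-x_0):b-2\beta<\gamma(x)<b-\beta\},\qquad\Phi(x,s)=\int_s^1(T_b(x,y)-\bar m)^2dy.
\]
On the rectangle in \eqref{eq:strip}, $\partial_s^2\Phi=2(\bar m-T_d)\partial_yT_d\le-c$. Hence
\[
\tfrac12\Phi(x,\gamma+\beta)+\tfrac12\Phi(x,\gamma-\beta)\le\Phi(x,\gamma)-c\qquad\text{on }A.
\]
The functions $\sigma_i=\gamma+\beta\mathbf 1_A\operatorname{sign}(\sin(ix))$, $i\in\mathbb N$, take values in $[-M,b]$. Therefore
\[
j_b\le\int_0^1\Phi(x,\sigma_i)\,dx+\frac{\lambda_2}2\Big(\int_0^1\sigma_i\Big)^2.
\]
Since $\operatorname{sign}(\sin(ix))$ tends weakly to zero, letting $i\to\infty$ gives
\[
j_b\le\int_{\Omega_\gamma}(T_b-\bar m)^2+\frac{\lambda_2}2\Big(\int_0^1\gamma\Big)^2-c|A|.
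\]
Combining the two estimates, we arrive at
\begin{equation}\label{eq:low}
J(\gamma)-j_b\ge c\,\cD(\gamma)+c|A|+\frac{\lambda_1}2\|\gamma'\|^2.
\end{equation}

Write $\cN=\cN(\gamma)$. A crossing of length $\ell$ lies in $A$, has $\ell\ge\beta/L$, and contributes at least $\beta^2/\ell$ to $\|\gamma'\|^2$. Its contribution to the last two terms of \eqref{eq:low} is thus at least
\[
\frac{c\beta}{2L}+\frac{c\ell}2+\frac{\lambda_1\beta^2}{2\ell}\ge c'\delta .
\]
So these two terms add up to at least $c'\cN\delta$.

To bound $\cD(\gamma)$ from below, let $B=\{\gamma\le b-2\beta\}$. Then
\[
\frac b2\ge\int_0^1\gamma\ge b-2\beta-(1+M)|B|,
\]
so $|B|\ge3x_0$ and $|B\cap(x_0,1-x_0)|\ge x_0$. Consider those components of $\{x\in(x_0,1-x_0):\gamma(x)<b-\beta\}$ that meet $B$. Their total length is at least $x_0$. Each of them either contains a crossing or is the whole interval, so there are at most $\cN+1$ of them. Lemma \ref{Lem:Geom} and the Cauchy--Schwarz inequality give $\cD(\gamma)\ge c/(\cN+1)$. Now \eqref{eq:up} and \eqref{eq:low} yield
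\begin{equation}\label{eq:chain}
C\delta^{1/2}\ge j(\lambda_1,L)-j_b\ge c\Big(\cD(\gamma)+\frac1{\cN+1}+\cN\delta\Big)\ge c\,\delta^{1/2}.
\end{equation}

As $L\to\infty$, $j(0,L)$ tends to $j_0$ by definition and to $j_b$ by \eqref{eq:chain}. Hence $j_b=j_0$, which proves \eqref{eq:law}. Since $j(0,L)>j_0$ for every $L\ge1$, the infimum is not attained in $\cA$. Finally, \eqref{eq:chain} gives \eqref{eq:count} and $\cD(\gamma)\le C\delta^{1/2}$. Then \eqref{eq:rest} follows from \eqref{eq:expH1}, because $\vv_b=0$ in $R_-$.
\end{proof}

\section{Examples}\label{Sec:Ex}
In this section we verify Definition \ref{Def:Fins} in two cases. We use the depth $t=1-y\in(0,\bar t)$, where $\bar t=1+M$. Given $\gamma\in\cG$, let $Z_1=E_\gamma\mathbf 1_R$, $Z_2=E_\gamma1$, and
\[
\alpha_i(t)=\int_0^1Z_i(x,1-t)\sin(\pi x)\,dx .
\]
The functions $Z_i$ are nonnegative, and harmonic in $R$. Hence $\alpha_i\in H_0^1(0,\bar t)$ is nonnegative and
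\begin{equation}\label{eq:alpha}
\alpha_i(t)=\alpha_i(\nu)\frac{\sinh\pi t}{\sinh\pi\nu}\qquad(0\le t\le\nu).
\end{equation}

\subsection{Case 1: an arbitrary geometry}
The first example shows that the exponent in Theorem \ref{Thm:Upper} cannot be improved for any $M$, $\nu$, and $\Pra$.

\begin{proposition}
For all $M>0$, $\nu\in(0,1)$, and $\Pra>0$, there are smooth $T_d\ge0$ and $g_2$ that favor fins.
\end{proposition}

\begin{proof}
Take a smooth $h\ge0$ on $[0,\bar t]$ with $h(0)=0$, $h'(\nu)>0$, $h<1$ on $[\nu,\bar t]$, and
\[
\int_0^\nu h\,dt\ge2\pi\bar t,\qquad\int_0^\nu(1-h)\sinh\pi t\,dt\ge0.
\]
A small linear function plus a bump of mass $2\pi\bar t$ supported close to $t=0$ has these properties. Let $T_d=h(1-y)\sin\pi x$, choose $g_2$ so that $f=-1$, and take $m=1$ and $a=b/2$. Conditions (H1) and (H2) are clear.

Since $0\le G_\gamma1\le x(1-x)/2$, we have $T_d-1/8\le\Theta_\gamma\le T_d$. Hence $I(\Theta_\gamma,\gamma)\ge4-1/8\ge m+a$. Moreover $1-\Theta_b\ge(1-h)\sin\pi x$ and $\Theta_b-\Theta_\gamma=Z_2$. So the integral in (H3) is at least $\int_0^{\bar t}(1-h)\alpha_2\,dt$, which is nonnegative by \eqref{eq:alpha}.
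\end{proof}

\subsection{Case 2: heating through the bottom only}
In the second example there are no sources, and $\nu$ has the value used in the computations of \cite{CHMR}. Let $H(x,y)=\sin(\pi x)\sinh(\pi(1-y))$. For $\eta\in(0,1]$, let $\Psi\in H_0^1(D)\cap W^{2,4}(D)$ solve $-\Delta\Psi=\mathbf 1_R+\eta$.

\begin{proposition}
Let $\nu=1/10$, $M\le10^{-3}$, and $g_2=0$. If $\eta>0$ and $\kappa>0$ are sufficiently small, then the nonnegative wall temperature $T_d=H+\kappa\Psi$ favors fins.
\end{proposition}

\begin{proof}
We take $\kappa\le1$, $m=2.05$, and $a=\min(M,\kappa\eta)$. Since $f=-\kappa(\mathbf 1_R+\eta)$, (H1) holds. Condition (H2) holds for $H$, and hence for $T_d$ when $\kappa$ is small. By the maximum principle, $H\le\Theta_\gamma\le H+\kappa\Psi$.

The integral of $H$ over the unit square is $2(\cosh\pi-1)/\pi^2>2.14$, and $0\le H\le12$ in $D$. If $|\int\gamma|\le a$, then $|D\setminus\Omega_\gamma|\le2M$. Thus
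\[
I(\Theta_\gamma,\gamma)\ge\frac{2.14-24M}{1+M}>2.1>m+a.
\]
For small $\kappa$ we have $m-\Theta_b\ge2-H$. Since $\Theta_b-\Theta_\gamma=\kappa(Z_1+\eta Z_2)$, it remains to prove that
\begin{equation}\label{eq:goal}
\int_D(2-H)(Z_1+\eta Z_2)\ge0.
\end{equation}
The constants below depend only on $M$ and $\nu$.

The nonnegative function $Z_1\in H_0^1(\Omega_\gamma)$ is harmonic in $\Omega_\gamma\cap R_-$, so its extension by zero is subharmonic in $R_-$. Hence $\alpha_1''\ge\pi^2\alpha_1$ on $(\nu,\bar t)$. By the maximum principle, $r(t)=\alpha_1(t)/\sinh\pi(\bar t-t)$ is nonincreasing there. Let $t_0\in(\nu,\bar t)$ be defined by $\sinh\pi t_0=2$. Then $(2-\sinh\pi t)(r(t)-r(t_0))\ge0$, and so
\[
\int_\nu^{\bar t}(2-\sinh\pi t)\alpha_1\,dt\ge r(t_0)\int_\nu^{\bar t}(2-\sinh\pi t)\sinh\pi(\bar t-t)\,dt .
\]
The last integral is positive, because it is at least
\[
\frac2\pi\left(\cosh\pi(\bar t-\nu)-1\right)-\frac12\Big(\bar t\cosh\pi\bar t-\frac{\sinh\pi\bar t}\pi\Big)>4.7-4 .
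\]
Using $2-H\ge(2-\sinh\pi t)\sin\pi x$, \eqref{eq:alpha}, and $\sinh\pi\nu<1$, we obtain
\[
\int_D(2-H)Z_1\ge c\,\alpha_1(\nu).
\]

Let $\phi_0\in H_0^1(\Omega_\gamma)$ be defined by $(\nabla\phi_0,\nabla\phi)=\int_\Sigma\phi\sin\pi x$ for all $\phi\in H_0^1(\Omega_\gamma)$. Then $\phi_0\ge0$. Since $(\nabla Z_1,\nabla\phi)=\int_\Sigma\mu\phi$, and $\mu\ge c\sin\pi x$ by \eqref{eq:mu},
\[
\alpha_1(\nu)=(\nabla\phi_0,\nabla Z_1)=\int_\Sigma\mu\phi_0\ge c\|\nabla\phi_0\|^2.
\]
Let $\chi(y)$ be smooth, equal to one for $y\le b$ and to zero for $y\ge1-\nu/2$. For $t\ge\nu$, the function $\phi=\chi\,\tau_{\nu-t}Z_2$ belongs to $H_0^1(\Omega_\gamma)$, and its trace on $\Sigma$ is $Z_2(\cdot,1-t)$. Therefore
\[
\alpha_2(t)=(\nabla\phi_0,\nabla\phi)\le C\|\nabla\phi_0\|\cD(\gamma)^{1/2}.
\]
By \eqref{eq:alpha}, the same bound holds for $t\le\nu$, and so it holds for $\int_DHZ_2$. The left-hand side of \eqref{eq:goal} is thus at least
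\[
c\|\nabla\phi_0\|^2+2\eta\cD(\gamma)-C\eta\|\nabla\phi_0\|\cD(\gamma)^{1/2},
\]
which is nonnegative when $\eta\le8c/C^2$.
\end{proof}

\section{Conclusion}\label{Sec:Concl}
We have estimated the price of the smoothness constraints in the container design problem of \cite{CHMR}, for bounded depth, small Grashof number, and small body force. With $\delta=\sqrt{\lambda_1}+1/L$ small, this price is at most of order $\delta^{1/2}\log(1/\delta)$. For data that favor fins, with no body force and a large volume penalty, it is exactly of order $\delta^{1/2}$. In that case optimal bottoms have on the order of $\delta^{-1/2}$ crossings, and the flow below the height $1-\nu$ disappears in the limit.

Three questions remain open. The first is whether the logarithm can be removed for general data, perhaps by placing the fins according to the state rather than on a uniform grid. The second is whether $(j(\lambda_1,L)-j_0)/\delta^{1/2}$ has a limit when $L\sqrt{\lambda_1}$ is kept fixed. The third concerns large Grashof numbers, where the state need not be unique. Theorem \ref{Thm:Bdry} is linear and needs no smallness, but our passage to the nonlinear system does.

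\end{document}
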